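\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\title{The rate of universality of kernels\\ on non-compact symmetric spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a Riemannian symmetric space of non-compact type, every non-zero, continuous, integrable, positive-definite invariant kernel is known to be $C_0$-universal. We determine how slow this automatic universality can be. If the kernel belongs to $L^q$, where $1\le q\le 2$, then $N$ of its translates approximate any compactly supported $1$-Lipschitz function, uniformly on the whole space, with error at most $(\pi q\kappa/4+o(1))/\log\log N$. Here, $\kappa$ is the Favard constant of a Euclidean convex body determined by the half-sum of positive roots. The constant $\pi q\kappa/4$ is sharp for every $q$ and every space. It is attained by a Baire-generic kernel and target, even when the centres and coefficients are unrestricted. We obtain the same sharp law for approximation from balls of the reproducing-kernel Hilbert space, and deduce a sharp lower bound for the maximum mean discrepancy. No kernel-independent rate exists for $q>2$, nor for universal kernels on Euclidean or compact symmetric spaces.
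\end{abstract}

\section{Introduction}

A positive-definite kernel $\cK$ on a space $X$ provides a supply of approximating functions, namely the linear combinations of the functions $\cK(\cdot,x)$. Their completion is the reproducing-kernel Hilbert space $H$, and $\cK$ is called $C_0$-universal when $H$ is a dense subspace of $C_0(X)$. For translation-invariant $C_0$ kernels on Euclidean space, this happens exactly when the spectral measure has full support~\cite{sfl}.

Symmetric spaces $X=G/K$ of non-compact type behave differently. Improving on the sufficient conditions of~\cite{steinert}, Said, Da Costa, Steinert and Mostajeran~\cite{said} proved that every non-zero, continuous, positive-definite invariant kernel on $X$ which is $C_0$ and integrable is $C_0$-universal. Their argument uses analytic continuation, and gives no bound on the cost of an approximation. This cost may be measured by the number of terms or by the Hilbert norm, which leads to the two errors
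\[
e_N(\cK,u)=\inf_{x_j\in X,\;c_j\in\mathbb{R}}\Big\Vert u-\sum_{j=1}^N c_j\,\cK(\cdot,x_j)\Big\Vert_\infty
\qquad
E_R(\cK,u)=\inf_{\Vert h\Vert_H\le R}\Vert u-h\Vert_\infty
\]
The question addressed here is the following. \emph{If universality is automatic, is there also an automatic rate of approximation, and what is it?}

Section~\ref{sec:rate} shows that there is one. Suppose $f_\cK=\cK(\cdot,o)$ is a non-zero element of $L^q(X)$, where $o$ is the origin of $X$ and $1\le q\le2$. By Theorem~\ref{th:rate}, every compactly supported $1$-Lipschitz function $u$ satisfies
\begin{equation}\label{eq:law}
e_N(\cK,u)\le\Big(\frac{\pi q}{4}\,\kappa+o(1)\Big)\frac{1}{\log\log N}
\end{equation}
and the same holds for $E_R$ with $R$ in place of $N$. The number $\kappa$ depends only on $X$. It is the best constant in a Jackson inequality on the tangent space at $o$.

The remaining constant $\pi q/4$ has the following origin. Let $C(\rho)$ be the convex hull of the Weyl orbit of the half-sum of positive roots. Holomorphy prevents the spherical transform of $f_\cK$ from decreasing too quickly. As a result, coefficients of size $N$ give direct access to the frequencies in $(2/q-1)\frac2\pi(\log\log N)\,C(\rho)$. An approximant may also carry a very large amount of energy at a very small amplitude, far from the support of $u$. This extends the accessible range by a further $\frac2\pi(\log\log N)\,C(\rho)$. The two ranges add up to $\frac{4}{\pi q}(\log\log N)\,C(\rho)$.

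Sections~\ref{sec:extremal} and~\ref{sec:generic} prove that (\ref{eq:law}) is sharp, including its constant, in every rank. Theorem~\ref{th:extremal} gives a dense set of kernels for which the worst-case value of $E_R\log\log R$ converges to $\pi q\kappa/4$. The error $e_N$ needs a further idea, since nearby centres with huge coefficients escape any bound on the Hilbert norm. Theorem~\ref{th:generic} shows that $\limsup e_N\log\log N=\pi q\kappa/4$ for a generic pair $(\cK,u)$. Thus, the worst integrable kernels have exactly half the error of the worst square-integrable ones. Section~\ref{sec:examples} gives explicit bounds for $\kappa$, a closed-form extremal kernel, and an application to the maximum mean discrepancy. It also shows that the phenomenon disappears for $q>2$, and on Euclidean and compact spaces.

Besides~\cite{said}, the closest earlier work concerns Tauberian theorems on symmetric spaces~\cite{sitaram}\cite{mrss}\cite{bbhw}. There, holomorphy of the transform governs the density of translates, and doubly exponential decay already appears as a borderline for density in $L^1$. These results do not provide rates. In Euclidean space, logarithmic approximation errors for smooth kernels were studied in~\cite{smale}, and comparisons of transport distances with kernel norms in~\cite{vayer}. The upper bounds available in that setting require quantitative information about the kernel, whereas (\ref{eq:law}) requires only that $f_\cK\in L^q(X)$.

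\section{The rate of universality}\label{sec:rate}

\subsection{Statement of the main result}

Let $X=G/K$ have dimension $n$ and rank $r$, where $G$ is connected and semisimple, with finite centre and no compact factors. Write $\fp=T_oX$, and let $\fa\subset\fp$ be maximal abelian, with Weyl group $W$. The metric identifies both spaces with their duals. The polytope $C(\rho)\subset\fa$ has non-empty interior, and it is symmetric because $-\rho\in W\rho$. It is therefore the unit ball of a norm $|\cdot|_\rho$. By Kostant's convexity theorem~\cite{kostant},
\[
\Omega=\mathrm{Ad}(K)\,C(\rho)\subset\fp
\]
is a symmetric convex body, whose intersection with $\fa$ and orthogonal projection onto $\fa$ both equal $C(\rho)$.

Let $\cB_s$ be the space of real Schwartz functions on $\fp$ whose Fourier transform, taken with respect to $e^{-\ii\langle\xi,Y\rangle}$, is supported in $s\Omega$. The Favard constant of $\Omega$ is
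\begin{equation}\label{eq:kappa}
\kappa=\sup_U\,\inf_{V\in\cB_1}\Vert U-V\Vert_\infty
\end{equation}
where $U$ runs over the compactly supported $1$-Lipschitz functions on $\fp$. It is positive and finite (see Paragraph~\ref{subsec:constant}). By dilation, replacing $\cB_1$ with $\cB_s$ turns $\kappa$ into $\kappa/s$.

From now on, $1\le q\le2$. Let $\cP_q$ be the cone of real, continuous, positive-definite invariant kernels with $f_\cK\in L^q(X)$. A kernel will be identified with $f=f_\cK$. The cone $\cP_q$ is complete for the norm $\Vert f\Vert_{(q)}=\Vert f\Vert_q+\Vert f\Vert_\infty$, which dominates $\Vert f\Vert_2$. Its elements are uniformly continuous, and so belong to $C_0(X)$.

Finally, let $\cL$ be the set of real $1$-Lipschitz functions on $X$ which vanish outside the ball $B(o,1)$, with the uniform metric. These functions are bounded by $1$. The choice of radius is immaterial, as the metric of $X$ may be rescaled.

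\begin{theorem}\label{th:rate}
Every non-zero $\cK\in\cP_q$ satisfies
\[
\limsup_{N\to\infty}\,(\log\log N)\sup_{u\in\cL}e_N(\cK,u)\le\frac{\pi q}{4}\kappa
\qquad
\limsup_{R\to\infty}\,(\log\log R)\sup_{u\in\cL}E_R(\cK,u)\le\frac{\pi q}{4}\kappa
\]
\end{theorem}

\subsection{Spectral form of the problem}

A $K$-invariant function $g$ defines an invariant kernel $g(x,y)$, with $g(x,o)=g(x)$. Call $g$ \emph{zonal} if this kernel is real and symmetric. Its spherical transform $\hat g$ is then real and even on $\fa$. All measures are finite and signed, $\Vert\nu\Vert$ is the total variation, and $(\nu*g)(x)=\int g(x,y)\,\nu(dy)$. The same notation is used with a function in place of $\nu$. Convolution of zonal functions is commutative. For $\gamma>0$, put
\[
\cT_\gamma=\{\lambda\in\fa_\mathbb{C}:|\im\lambda|_\rho<\gamma\}
\]
The following facts will be used. The first three are standard; see~\cite{helgason} (Chapter IV) and~\cite{anker}.

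\begin{itemize}
\item[(F1)] The spherical functions satisfy
\[
\varphi_\lambda(x,y)=\int_K e^{\langle\ii\lambda+\rho,\,a(x,k)\rangle}\,e^{\langle-\ii\lambda+\rho,\,a(y,k)\rangle}\,dk
\]
where $a(x,k)\in\fa$ is the Iwasawa coordinate of $k^{-1}x$. Moreover, $|\varphi_\lambda|\le1$ on the closure of $\cT_1$, and $\varphi_0\in L^s(X)$ for every $s>2$.

\item[(F2)] The Plancherel measure $\sigma$, normalised so that $g=\int\hat g(\lambda)\varphi_\lambda\,\sigma(d\lambda)$, has density $\varpi(\lambda)=\prod_\alpha\varpi_\alpha(\langle\alpha,\lambda\rangle)$, where $\alpha$ runs over the indivisible positive roots. Each $\varpi_\alpha$ is even, continuous, positive away from $0$, and asymptotic at infinity to a positive multiple of $|t|^{m_\alpha+m_{2\alpha}}$, where $m_\alpha$ denotes the multiplicity. In particular, $\varpi(\lambda)\le C(1+|\lambda|)^{n-r}$.

\item[(F3)] (Paley--Wiener theorem.) The Fourier transform of a smooth $W$-invariant function on $\fa$, supported in the closed ball of radius $t$, is the spherical transform of a smooth function supported in the closed ball of radius $t$ about $o$.

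\item[(F4)] ($L^2$-Godement theorem~\cite{dacosta}.) A continuous $K$-invariant $f\in L^2(X)$ is positive-definite if and only if $\hat f\ge0$ and $\hat f\in L^1(\sigma)$.

\item[(F5)] Let $1\le s\le2$ and $\gamma>2/s-1$. There exist $C,D$ such that every $W$-invariant, rapidly decreasing holomorphic function on $\cT_\gamma$ is the spherical transform of a function $g\in L^s(X)\cap L^2(X)$, with
\[
\Vert g\Vert_s\le C\sup_{\lambda\in\cT_\gamma}(1+|\lambda|)^D|\hat g(\lambda)|
\]
This follows from the Trombi--Varadarajan isomorphism for the $L^s$-Schwartz space~\cite{tv}\cite{anker}. Indeed, Cauchy's estimates control all derivatives on the tube $|\im\lambda|_\rho\le2/s-1$.
\end{itemize}

To a measure $\nu$ on $X$, associate the function
\[
F_\nu(\lambda)=\iint\varphi_\lambda(x,y)\,\nu(dx)\nu(dy)
\]
By (F1), it is holomorphic and bounded by $\Vert\nu\Vert^2$ on $\cT_1$, and non-negative on $\fa$. As in~\cite{said}, the inversion formula and Fubini's theorem give
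\begin{equation}\label{eq:energy}
\Vert\nu\Vert_\cK^2:=\iint\cK\,d\nu\,d\nu=\int\hat f\,F_\nu\,d\sigma
\qquad
\int_X(\nu*g_1)(\nu*g_2)\,d\vol=\int\hat g_1\hat g_2\,F_\nu\,d\sigma
\end{equation}
for $\cK\in\cP_q$ and zonal $g_1,g_2\in L^2(X)$. Recall also that $|\nu(h)|\le\Vert h\Vert_H\Vert\nu\Vert_\cK$ for $h\in H$.

Theorem~\ref{th:rate} rests on two propositions. The first bounds $F_\nu$ at low frequencies in terms of $\Vert\nu\Vert_\cK$.

\begin{proposition}\label{prop:gap}
Let $\cK\in\cP_q$ be non-zero and $\tau>\pi q/4$. There is $\delta>0$ such that, for all large $T$, the conditions $\Vert\nu\Vert\le1$ and $\Vert\nu\Vert_\cK^2\le\exp(-e^{\tau T})$ imply
\[
F_\nu(\lambda)\le\exp(-e^{\delta T})\qquad\text{for all }\lambda\in T\,C(\rho)
\]
\end{proposition}

The second is a smoothing inequality, with the Euclidean constant (\ref{eq:kappa}).

\begin{proposition}\label{prop:smooth}
Let $\kappa'>\kappa$. There is $C>0$ such that, for all large $T$, all $u\in\cL$ and all $\Vert\nu\Vert\le1$,
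\[
|\nu(u)|\le\frac{\kappa'}{T}+C\,T^{n/2}\sup_{\lambda\in TC(\rho)}F_\nu(\lambda)^{1/2}
\]
\end{proposition}

Each proposition needs one lemma. The first lemma is a form of the classical two-constants theorem.

\begin{lemma}\label{lem:prop}
Given $\gamma,v>0$, there is $c>0$ with the following property. Let $F$ be holomorphic on $\cT_\gamma$, with $|F|\le1$. Suppose $|F|\le e^{-A}$ on a subset of $\xi+C(\rho)$ of Lebesgue measure at least $v$, where $\xi\in\fa$ and $A\ge0$. Then,
\[
|F(\lambda)|\le\exp\big(-cA\,e^{-\pi|\lambda-\xi|_\rho/(2\gamma)}\big)\qquad\text{for all }\lambda\in\fa
\]
\end{lemma}

The second lemma transfers a low-pass filter from $\fp$ to $X$, through the chart $x_T(Y)=\exp(Y/T)\,o$. Since $X$ has non-positive curvature,
\begin{equation}\label{eq:expand}
|Y-Z|\le T\,d(x_T(Y),x_T(Z))
\end{equation}

\begin{lemma}\label{lem:filter}
Let $0<s<s_1<s_2<s'$. There exist an even $p\in\cB_{s_2}$, whose Fourier transform equals $1$ on $s_1\Omega$, and smooth zonal functions $p_T$ ($T\ge1$) supported in the closed unit ball, such that the following hold for every $M$.
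\begin{itemize}
\item[(a)] The functions $\hat p_T$ are uniformly bounded on $\cT_2$. If $\lambda\in\cT_2$ and $|\re\lambda|_\rho\le sT$, then $|1-\hat p_T(\lambda)|\le C_MT^{-M}$. If $\lambda\in\fa$ and $|\lambda|_\rho\ge s'T$, then $|\hat p_T(\lambda)|\le C_M|\lambda|^{-M}$.
\item[(b)] $\int(1+Td(x,o))^M|p_T(x)|\,\vol(dx)\le C_M$, and $\int p_T\,d\vol=1+O(T^{-M})$.
\item[(c)] Write the measure $p_T(y,x_T(Z))\,\vol(dy)$ as $p^\flat_T(Y,Z)\,dY$ in the chart $y=x_T(Y)$. Then, as $T\to\infty$, locally uniformly in $Z$,
\[
\int_\fp(1+|Y-Z|)\,\big|p^\flat_T(Y,Z)-p(Y-Z)\big|\,dY\longrightarrow0
\]
\end{itemize}
\end{lemma}

In the proofs, $c$ and $C$ denote positive constants which may change from line to line, and which never depend on $T$.

\subsection{Proof of the main result}

The theorem is first deduced from the two propositions. Fix $\tau>\pi q/4$ and $\kappa'>\kappa$, and put $T=\tau^{-1}\log\log R$. Let $\mathcal C_R\subset C_0(X)$ be the convex set of finite sums $\sum c_j\cK(\cdot,x_j)$ with $\sum|c_j|\le R$. For $u\in\cL$, the Hahn--Banach theorem gives
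\[
\inf_{h\in\mathcal C_R}\Vert u-h\Vert_\infty=\sup_{\Vert\nu\Vert\le1}\big(\nu(u)-R\,\Vert\nu*f\Vert_\infty\big)
\]
If the expression in parentheses is positive, then
\[
\Vert\nu\Vert_\cK^2\le\Vert\nu*f\Vert_\infty\le1/R=\exp(-e^{\tau T})
\]
Propositions~\ref{prop:gap} and~\ref{prop:smooth} then yield $\nu(u)\le(\kappa'+o(1))/T$. Hence, uniformly in $u\in\cL$,
\begin{equation}\label{eq:l1}
\inf_{h\in\mathcal C_R}\Vert u-h\Vert_\infty\le\frac{\tau\kappa'+o(1)}{\log\log R}
\end{equation}
Elements of $\mathcal C_R$ have Hilbert norm at most $Rf(o)^{1/2}$, so this proves the claim about $E_R$.

For $e_N$, use Maurey's sampling argument~\cite{pisier}. Any $h\in\mathcal C_R$ is the expectation of a random multiple of a single translate, of Hilbert norm at most $Rf(o)^{1/2}$. Some realisation of the average of $N$ independent copies lies within $Rf(o)^{1/2}N^{-1/2}$ of $h$ in $H$, and so within $Rf(o)N^{-1/2}$ of $h$ uniformly. Taking $R=N^{1/3}$ in (\ref{eq:l1}) finishes the proof.

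\subsubsection{Proof of Lemma~\ref{lem:prop}}

Consider first a function $F$ of one variable, holomorphic and bounded by $1$ on $|\im z|<\gamma$. Suppose $|F|\le e^{-A}$ on a subset of $[-2,2]$ of measure at least $v$. Apply the two-constants theorem in the strip $0<\im z<\gamma$. Its Poisson kernel is continuous and positive, so $|F|\le e^{-cA}$ on a fixed neighbourhood of $\ii\gamma/2$.

Let $\zeta$ map $|\im z|<\gamma$ conformally onto the unit disc, with $\zeta(\ii\gamma/2)=0$. The three-circles theorem gives $\log|F(z)|\le-cA(1-|\zeta(z)|)$. Now, $\zeta$ is the composition of $\tanh(\pi z/(4\gamma))$ with a fixed automorphism of the disc. Therefore $1-|\zeta(t)|\ge c\,e^{-\pi|t|/(2\gamma)}$ for real $t$, and
\begin{equation}\label{eq:onevar}
|F(t)|\le\exp\big(-cA\,e^{-\pi|t|/(2\gamma)}\big)
\end{equation}

In the general case, translate so that $\xi=0$. For $\eta,\theta\in\fa$ with $|\theta|_\rho=1$, the function $z\mapsto F(\eta+z\theta)$ is holomorphic on $|\im z|<\gamma$. Let $\eta\in C(\rho)$. Integration in polar coordinates about $\eta$ provides a direction $\theta$ such that $|F(\eta+t\theta)|\le e^{-A}$ on a subset of $[0,2]$ of measure at least $cv$. By (\ref{eq:onevar}) at $t=0$, it follows that $|F|\le e^{-cA}$ on all of $C(\rho)$. A second application of (\ref{eq:onevar}), along the line through $0$ and $\lambda$, proves the lemma.

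\subsubsection{Proof of Proposition~\ref{prop:gap}}

Suppose $q=2$. There is a set of positive measure, contained in some fixed translate of $C(\rho)$, on which $\hat f\varpi\ge c$. By (\ref{eq:energy}) and Markov's inequality, $F_\nu\le\exp(-e^{\tau T}/2)$ on half of this set, once $T$ is large. Lemma~\ref{lem:prop}, with $\gamma=1$, gives $F_\nu\le\exp(-c\,e^{(\tau-\pi/2)T})$ on $TC(\rho)$. This is enough, since $\tau>\pi/2$.

Suppose $q<2$. Choose $0<\gamma<2/q-1$ so that $\tau_1=\pi/(2+2\gamma)$ is less than $\tau$. By (F1) and H\"older's inequality, for $\xi\in\fa$ and $\eta\in C(\rho)$,
\[
|\varphi_{\xi+\ii\gamma\eta}|\le\varphi_{\ii\gamma\eta}\le\varphi_0^{1-\gamma}\varphi_{\ii\eta}^{\gamma}\le\varphi_0^{1-\gamma}
\]
The last function belongs to the dual of $L^q(X)$, by the choice of $\gamma$. Thus $\hat f$ is bounded and holomorphic on $\cT_\gamma$. Let $B$ be a bound, and fix $\lambda_0\in\fa$ with $\hat f(\lambda_0)>0$.

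Given $\lambda\in TC(\rho)$, put $\xi=\gamma\lambda/(1+\gamma)$ and $Q=\xi+C(\rho)$. This intermediate point is chosen so that
\[
\frac{\pi|\xi|_\rho}{2\gamma}\le\tau_1T\qquad\text{and}\qquad\frac{\pi|\lambda-\xi|_\rho}{2}\le\tau_1T
\]
If $\hat f\le Be^{-A}$ on a quarter of $Q$ (in Lebesgue measure), then Lemma~\ref{lem:prop}, applied to $\hat f/B$ at $\lambda_0$, forces $A\le Ce^{\tau_1T}$. Consequently, $\hat f\ge\exp(-Ce^{\tau_1T})$ on three quarters of $Q$. By (F2), $\varpi$ is bounded below outside fixed thin slabs around the root hyperplanes. So $\varpi\ge c$ on three quarters of $Q$, with $c$ independent of $\xi$.

Both lower bounds hold on half of $Q$. By (\ref{eq:energy}) and Markov's inequality, on a quarter of $Q$ one has
\[
F_\nu\le C\exp\big(Ce^{\tau_1T}-e^{\tau T}\big)\le\exp(-e^{\tau T}/2)
\]
for large $T$. Lemma~\ref{lem:prop}, now applied to $F_\nu$ on $\cT_1$, gives $F_\nu(\lambda)\le\exp(-c\,e^{(\tau-\tau_1)T})$, as required.

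\subsubsection{Proof of Lemma~\ref{lem:filter}}

The proof combines a Paley--Wiener truncation in the manner of~\cite{anker} with the contraction of $G$ to its Cartan motion group~\cite{dooley}. Let $m$ be a real, smooth, even, $\mathrm{Ad}(K)$-invariant function on $\fp$, equal to $1$ on $s_1\Omega$ and supported in $s_2\Omega$. Let $p$ be its inverse Fourier transform.

Take a real, smooth, radial function $\beta$ on $\fa$, supported in the unit ball and equal to $1$ near $0$. For $t\ge1$, let $m_t$ be obtained from $m|_\fa$ by multiplying its inverse Fourier transform on $\fa$ by $\beta(\cdot/t)$. Then,
\begin{equation}\label{eq:mt}
|m_t(\lambda)-m(\lambda)|\le C_M\,t^{-M}(1+|\lambda|)^{-M}\qquad(\lambda\in\fa)
\end{equation}
By (F3), $m_t(\lambda/T)$ is the transform of a zonal function which vanishes wherever $d(x,o)\ge t/T$. Let $p_T$ be this function for $t=T$.

If $b$ is the Fourier transform of $\beta$, normalised to have integral $1$, then
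\[
\hat p_T(\lambda)=\int_\fa m(\xi/T)\,b(\lambda-\xi)\,d\xi
\qquad
1-\hat p_T(\lambda)=\int_\fa(1-m(\xi/T))\,b(\lambda-\xi)\,d\xi
\]
for all complex $\lambda$. Since $b$ decreases rapidly on $\cT_2$, these formulas give (a). In particular, $\int p_T\,d\vol=\hat p_T(\ii\rho)=1+O(T^{-M})$.

If $t=Td(x,o)$ lies in $[1,T]$, the support property shows that
\[
p_T(x)=\int(m_T-m_t)(\lambda/T)\,\varphi_\lambda(x)\,\sigma(d\lambda)
\]
Estimate this by (\ref{eq:mt}) and (F2), and use the inversion formula directly when $t<1$. The result is
\begin{equation}\label{eq:pointwise}
|p_T(x)|\le C_M\,T^n\,(1+Td(x,o))^{-M}
\end{equation}
As $p_T$ is supported in the unit ball, (b) follows.

For (c), recall that the differential of the Iwasawa coordinate at $o$ is the orthogonal projection onto $\fa$. Hence, locally uniformly in $Y$,
\[
\varphi_{T\lambda}(x_T(Y))\longrightarrow\int_Ke^{\ii\langle\mathrm{Ad}(k)\lambda,Y\rangle}dk
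\]
By (F2), $T^{r-n}\varpi(T\lambda)$ converges almost everywhere to a multiple of $\prod_{\alpha>0}|\langle\alpha,\lambda\rangle|^{m_\alpha}$, which is the Jacobian of polar coordinates on $\fp$. Dominated convergence gives, locally uniformly in $Y$,
\[
T^{-n}p_T(x_T(Y))=\int_\fa m_T(\lambda)\,\varphi_{T\lambda}(x_T(Y))\,T^{r-n}\varpi(T\lambda)\,d\lambda\longrightarrow c_0\,p(Y)
\]
Here $c_0=1$, because of (\ref{eq:pointwise}) and $\int p_T\,d\vol\to1=\int p$.

For bounded $Y$ and $Z$, one has $\exp(-Z/T)\,x_T(Y)=x_T(Y-Z+O(1/T))$. Therefore $p_T^\flat(Y,Z)\to p(Y-Z)$ locally uniformly. Finally, for bounded $Z$, the Jacobian of the exponential map is bounded on the support of $p_T(\cdot,x_T(Z))$. So (\ref{eq:expand}) and (\ref{eq:pointwise}) give $|p_T^\flat(Y,Z)|\le C_M(1+|Y-Z|)^{-M}$, and (c) follows.

\subsubsection{Proof of Proposition~\ref{prop:smooth}}

The idea is to glue together Euclidean approximations of $u$. Choose $s_1<s_2<1$ and $\kappa''$ with $\kappa/s_1<\kappa''<\kappa'$, and apply Lemma~\ref{lem:filter} with $s'=1$. Let $1\le L\le T$. Below, $C$ is independent of $L$, and $o(1)$ refers to $T\to\infty$ with $L$ fixed. All estimates are uniform in $u\in\cL$.

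Take a maximal $L/T$-separated set of points $z_j=g_jo$ in $X$. Divide the functions $(2-Td(\cdot,z_j)/L)_+$ by their sum, which is at least $1$, to obtain a partition of unity $(\chi_j)$. The supports have bounded overlap, so
\begin{equation}\label{eq:partition}
\sum_j|\chi_j(x)-\chi_j(y)|\le C\,T\,d(x,y)/L
\end{equation}

On the ball $|Y|\le3L$, the function $Tu(g_jx_T(Y))$ has Lipschitz constant at most $1+o(1)$. Extend it to a compactly supported function $U_j$ on $\fp$ with the same bound. This can be done by taking a McShane extension and truncating it between $\pm(A-|Y|)_+$, with $A$ large. By (\ref{eq:kappa}), for large $T$ there is $V_j\in\cB_{s_1}$ with $\Vert U_j-V_j\Vert_\infty\le\kappa''$. Take $U_j=V_j=0$ if $u$ vanishes on $B(z_j,3L/T)$. The identity
\[
V_j=V_j*p=U_j*p+(V_j-U_j)*p
\]
shows that $V_j$ is $C$-Lipschitz.

Define $v_j(g_jx_T(Y))=V_j(Y)/T$. By (\ref{eq:expand}), $v_j$ is $C$-Lipschitz on $X$. Also, $|u-v_j|\le\kappa''/T$ on $B(z_j,3L/T)$. Hence $v=\sum\chi_jv_j$ satisfies $\Vert u-v\Vert_\infty\le\kappa''/T$. It vanishes outside $B(o,6)$, so $\Vert v\Vert_2\le C$. It will now be shown that
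\begin{equation}\label{eq:reproduce}
\Vert v-v*p_T\Vert_\infty\le(C/L+o(1))/T
\end{equation}

Fix $x\in X$ and put $v^x=\sum\chi_j(x)v_j$, so that $v^x(x)=v(x)$. If $d(x,y)\le L/T$, then (\ref{eq:partition}) gives
\[
|v(y)-v^x(y)|=\Big|\sum_j(\chi_j(y)-\chi_j(x))(v_j(y)-u(y))\Big|\le C\,d(x,y)/L
\]
If $d(x,y)>L/T$, comparing both functions with their common value at $x$ gives $|v(y)-v^x(y)|\le Cd(x,y)$. In both cases, the difference is at most $C(1+Td(x,y))^2/(LT)$. By Lemma~\ref{lem:filter}(b),
\[
|((v-v^x)*p_T)(x)|\le C/(LT)
\]
Next, if $\chi_j(x)\ne0$, then $x=g_jx_T(Z)$ with $|Z|\le2L$. By Lemma~\ref{lem:filter}(b) and (c),
\begin{align*}
T\big((v_j*p_T)(x)-v_j(x)\big)&=\int p_T^\flat(Y,Z)\,(V_j(Y)-V_j(Z))\,dY+o(1)\\
&=(V_j*p)(Z)-V_j(Z)+o(1)=o(1)
\end{align*}
uniformly in $x$ and $j$. Summing with the weights $\chi_j(x)$ proves (\ref{eq:reproduce}).

To conclude, the Cauchy--Schwarz inequality and (\ref{eq:energy}) give
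\[
|\nu(u)|\le\Vert u-v*p_T\Vert_\infty+\Vert v\Vert_2\Vert\nu*p_T\Vert_2
\le\frac{\kappa''+C/L+o(1)}{T}+C\Big(\int\hat p_T^{\,2}F_\nu\,d\sigma\Big)^{1/2}
\]
By Lemma~\ref{lem:filter}(a) and (F2), the integral is at most $CT^n\sup_{TC(\rho)}F_\nu+O(T^{-4})$. It remains to fix $L$ with $\kappa''+C/L<\kappa'$.

\section{Extremal kernels}\label{sec:extremal}

\subsection{Statement of the main result}

The bound for $E_R$ is attained by kernels whose transform decreases almost as quickly as Lemma~\ref{lem:prop} permits. Call $\cK\in\cP_q$ \emph{steep} if, for each $\gamma>2/q-1$, there is $\varepsilon>0$ such that
\begin{equation}\label{eq:steep}
\int\exp\big(\varepsilon\,e^{\pi|\lambda|_\rho/(2\gamma)}\big)\,\hat f(\lambda)\,\sigma(d\lambda)<\infty
\end{equation}
For example, an element of $\cP_2$ is steep if $\hat f$ has compact support.

\begin{theorem}\label{th:extremal}
Every non-zero steep kernel $\cK\in\cP_q$ satisfies
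\[
\lim_{R\to\infty}\,(\log\log R)\sup_{u\in\cL}E_R(\cK,u)=\frac{\pi q}{4}\kappa
\]
\end{theorem}

Such kernels exist for every $q$.

\begin{lemma}\label{lem:dense}
The steep kernels are dense in $\cP_q$.
\end{lemma}

The lower bound comes from measures which detect a Lipschitz function, but have extremely small kernel norm.

\begin{proposition}\label{prop:witness}
Let $\cK\in\cP_q$ be steep, $0<\tau<\pi q/4$ and $0<\kappa'<\kappa$. For all large $T$, there exist $u_T\in\cL$, supported in $B(o,C/T)$, and an absolutely continuous measure $\nu_T$, such that
\[
\Vert\nu_T\Vert\le1\qquad\nu_T(X)=0\qquad\nu_T(u_T)\ge\kappa'/T\qquad\Vert\nu_T\Vert_\cK\le\exp(-e^{\tau T})
\]
\end{proposition}

\subsection{Proof of the main result}

Apply Proposition~\ref{prop:witness} with $T=\tau^{-1}\log\log(R^2)$. If $\Vert h\Vert_H\le R$, then
\[
\Vert u_T-h\Vert_\infty\ge\nu_T(u_T)-\nu_T(h)\ge\kappa'/T-1/R
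\]
The lower limit in Theorem~\ref{th:extremal} is therefore at least $\tau\kappa'$, which may be taken arbitrarily close to $\pi q\kappa/4$. Theorem~\ref{th:rate} supplies the opposite inequality.

The two remaining proofs use the same auxiliary function. For each facet of $C(\rho)$, let $\ell$ be the linear form equal to $1$ on it. Put
\[
\Phi_\gamma(\lambda)=\sum_\ell e^{\pi\ell(\lambda)/(2\gamma)}
\]
This is entire, even and $W$-invariant. If $0<\gamma'<\gamma$ and $\lambda\in\cT_{\gamma'}$, each term has argument at most $\pi\gamma'/(2\gamma)<\pi/2$ in absolute value. Since $|\cdot|_\rho=\max_\ell\ell$, it follows that
\begin{equation}\label{eq:Phi}
c\,e^{\pi|\re\lambda|_\rho/(2\gamma)}\le\re\Phi_\gamma(\lambda)\le|\Phi_\gamma(\lambda)|\le C\,e^{\pi|\re\lambda|_\rho/(2\gamma)}\qquad(\lambda\in\cT_{\gamma'})
\end{equation}

\subsubsection{Proof of Lemma~\ref{lem:dense}}

Let $f\in\cP_q$ and $\gamma>2/q-1$. Put $s=1$ if $q=1$. Otherwise, choose $1\le s<q$ with $2/s-1<\gamma$. In both cases, $\Vert f*g\Vert_q\le C\Vert f\Vert_q\Vert g\Vert_s$. For $q>1$, this is the Kunze--Stein inequality $L^2*L^{s_0}\subset L^2$ ($1\le s_0<2$) of~\cite{cowling}, interpolated with $L^1*L^1\subset L^1$.

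Let $P_t$ be the heat kernel. Then $f*P_t\to f$ in $\cP_q$ as $t\to0$. Fix a small $t$, and define $g_\varepsilon$ by $\hat g_\varepsilon=\hat P_t\exp(-\varepsilon\Phi_\gamma)$. The function $\hat P_t$ has Gaussian decay on every tube. So (\ref{eq:Phi}) and (F5), used on $\cT_{\gamma'}$ with $2/s-1<\gamma'<\gamma$, show that $g_\varepsilon\to P_t$ in $L^s(X)$ as $\varepsilon\to0$.

Therefore $f*g_\varepsilon\to f*P_t$ in $L^q(X)$. The convergence is also uniform, by dominated convergence in the inversion formula. By (F4) and (\ref{eq:Phi}), $f*g_\varepsilon$ belongs to $\cP_q$ and satisfies (\ref{eq:steep}) for this $\gamma$, with a smaller $\varepsilon$. Moreover, its transform is at most $\hat f$.

Repeat this operation along a sequence $\gamma_j\downarrow2/q-1$, moving the kernel by at most $2^{-j}\eta$ at step $j\ge1$. The limit lies in $\cP_q$, within $\eta$ of $f$. Its transform is dominated by the transform at every step, so it is steep.

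\subsubsection{Proof of Proposition~\ref{prop:witness}}

Choose $1<s<s_1<s_2$ with $\kappa/s_2>\kappa'$, and take $p,p_T$ from Lemma~\ref{lem:filter}. By (\ref{eq:kappa}) and the Hahn--Banach theorem, there exist a compactly supported $1$-Lipschitz function $U$ and a measure $\nu$ on $\fp$, such that $\Vert\nu\Vert\le1$, $\nu(U)>\kappa'$, and $\nu$ annihilates $\cB_{s_2}$. Convolution with a narrow probability density preserves these properties, so $\nu$ may be taken absolutely continuous. Since $\cB_{s_2}$ contains all translates of $p$, one has $\nu*p=0$. In particular, $\nu(\fp)=0$.

Put $u_T(x_T(Y))=U(Y)/T$, which is $1$-Lipschitz by (\ref{eq:expand}). Let $\nu_T'$ be the image of $\nu$ under $x_T$. Then $\nu'_T(u_T)=\nu(U)/T$, and
\begin{equation}\label{eq:smallconv}
\Vert\nu_T'*p_T\Vert_1\le\iint\big|p_T^\flat(Y,Z)-p(Y-Z)\big|\,dY\,|\nu|(dZ)\longrightarrow0
\end{equation}
by Lemma~\ref{lem:filter}(b), (c) and dominated convergence.

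A small correction will make the low frequencies of $\nu'_T$ doubly exponentially small. Choose $\gamma>2/q-1$ and $1<\omega'<\omega<2$ so that $\tau_1=\pi/(2\gamma+2\omega)$ exceeds $\tau$. Put
\[
\Theta_T(\lambda)=\exp\big(-e^{\pi T/(2\omega)}/\Phi_\omega(\lambda)\big)
\]
By (\ref{eq:Phi}), on $\cT_{\omega'}$ one has
\[
|\Theta_T(\lambda)|\le1\qquad|1-\Theta_T(\lambda)|\le C\,e^{\pi(T-|\re\lambda|_\rho)/(2\omega)}
\]
Consider the product $(1-\hat p_T)(1-\Theta_T)$ on this tube. Both factors are bounded. Where $|\re\lambda|_\rho\le sT$, the first is $O(T^{-M})$ for every $M$. Elsewhere, the second is at most $Ce^{-c|\re\lambda|_\rho}$, because $s>1$. Since $\omega'>1$, (F5) shows that the product is the transform of a zonal function $g_T$ with $\Vert g_T\Vert_1\to0$.

Define $\nu_T=\nu_T'-\nu_T'*(p_T+g_T)$. This measure is absolutely continuous and has total mass zero. By (\ref{eq:smallconv}), $\Vert\nu_T-\nu_T'\Vert\to0$. Hence $\Vert\nu_T\Vert\le1+o(1)$ and $T\nu_T(u_T)\to\nu(U)$.

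Convolution by an integrable zonal function $g$ multiplies $\varphi_\lambda(x,y)$ by $\hat g(\lambda)$, in either variable. As $1-\hat p_T-\hat g_T=(1-\hat p_T)\Theta_T$, it follows that, for real $\lambda$,
\[
F_{\nu_T}=(1-\hat p_T)^2\,\Theta_T^2\,F_{\nu_T'}\le C\exp\big(-c\,e^{\pi(T-|\lambda|_\rho)/(2\omega)}\big)
\]
Combining this with (\ref{eq:energy}) and (\ref{eq:steep}) yields
\[
\Vert\nu_T\Vert_\cK^2\le C\sup_{t\ge0}\,\exp\big(-c\,e^{\pi(T-t)/(2\omega)}-\varepsilon\,e^{\pi t/(2\gamma)}\big)\le C\exp(-c\,e^{\tau_1T})
\]
The last step holds because at least one of $\pi(T-t)/(2\omega)$ and $\pi t/(2\gamma)$ is no smaller than $\tau_1T$. Dividing $\nu_T$ by $\max(1,\Vert\nu_T\Vert)$ completes the proof.

\section{Generic kernels}\label{sec:generic}

\subsection{Statement of the main result}

Theorem~\ref{th:extremal} leaves open whether arbitrarily large coefficients could improve on (\ref{eq:law}). In general they cannot, even for a single fixed target function.

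\begin{theorem}\label{th:generic}
The pairs $(\cK,u)$ which satisfy
\[
\limsup_{N\to\infty}\,(\log\log N)\,e_N(\cK,u)=\frac{\pi q}{4}\kappa
\]
form a residual, and hence dense, subset of the complete metric space $\cP_q\times\cL$.
\end{theorem}

The idea is to add a low, narrow spike to a steep kernel. For $0<\delta\le1$, put $V=\vol\,B(o,\delta)$. Let $\psi\ge0$ be a smooth, zonal, positive-definite function supported in $B(o,\delta)$, with
\[
\int\psi\,d\vol=1\qquad\Vert V\psi\Vert_{(q)}\le C_1
\]
where $C_1$ is independent of $\delta$. The convolution square of a normalised radial bump of radius $\delta/3$ has these properties. The spike turns a bound on the number of centres into a bound on the locally averaged coefficients.

\begin{lemma}\label{lem:spike}
Given $N$, $\psi$ and $w>0$, there is $\eta>0$ with the following property. If $f_0,f\in\cP_q$ and $\Vert f-f_0-wV\psi\Vert_{(q)}<\eta$, then every measure $\mu$ supported on at most $N$ points satisfies
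\[
\Vert\mu*\psi\Vert_1\le\frac{2N}{w}\,\Vert\mu*f\Vert_\infty
\]
\end{lemma}

It is essential that the factor $2N/w$ does not depend on $\delta$.

\subsection{Proof of the main result}

Fix $0<A<\pi q\kappa/4$, an integer $N_0$, and a non-empty open set $\mathcal O\subset\cP_q\times\cL$. It is enough to find $N\ge N_0$ and a non-empty open subset of $\mathcal O$ on which $e_N\log\log N>A$. Indeed, taking countably many $A$ and $N_0$ then shows that the upper limit is at least $\pi q\kappa/4$ on a residual set. Theorem~\ref{th:rate} gives the reverse inequality outside the nowhere dense set $\{0\}\times\cL$.

Functions which are constant near $o$ are dense in $\cL$. To see this, compose $u\in\cL$ with $t\mapsto\int_0^t\mathbf 1_{\{|s-u(o)|>\varepsilon\}}ds$. By Lemma~\ref{lem:dense}, $\mathcal O$ therefore contains a pair $(f_0,u_0)$ with $f_0$ steep and $u_0$ constant near $o$. Fix $w>0$ so small that $\mathcal O$ contains every pair with
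\[
\Vert f-f_0\Vert_{(q)}\le2C_1w\qquad\Vert u-u_0\Vert_\infty\le w
\]
Choose $0<\tau<\pi q/4$ and $\kappa'<\kappa$ with $\tau\kappa'>A$. In what follows, $C$ does not depend on $N$.

Let $N$ be large and $T=\tau^{-1}\log\log(N^2)$. Apply Proposition~\ref{prop:witness} to $f_0$. The support of $u_T$ lies inside the neighbourhood where $u_0$ is constant, so both functions $u_0\pm u_T$ belong to $\cL$. One of them, say $u_1$, satisfies $|\nu_T(u_1)|\ge\kappa'/T$.

Since $\nu_T$ is absolutely continuous, one may choose $\delta\le1/N$ so that $|\nu_T|(B(x,\delta))\le N^{-2}$ for every $x$. Then choose $\eta\le N^{-2}$ as in Lemma~\ref{lem:spike}. Consider the pairs $(f,u)\in\cP_q\times\cL$ with
\[
\Vert f-f_0-wV\psi\Vert_{(q)}<\eta\qquad\Vert u-u_1\Vert_\infty<1/N
\]
For large $N$, they form a non-empty open subset of $\mathcal O$. For any such pair, estimating separately the contributions of $f_0$, the spike and the remainder gives
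\[
\Vert\nu_T*f\Vert_\infty\le f_0(o)^{1/2}N^{-2}+C_1wN^{-2}+\eta\le CN^{-2}
\]

Now let $h=\mu*f$, where $\mu$ is supported on at most $N$ points, and suppose $\Vert u-h\Vert_\infty\le1$. Then $\Vert h\Vert_\infty\le2$, and Lemma~\ref{lem:spike} gives $\Vert\mu*\psi\Vert_1\le4N/w$. Because $f*\psi=\psi*f$,
\[
|\nu_T(h*\psi)|=\Big|\int(\mu*\psi)(\nu_T*f)\,d\vol\Big|\le C/N
\]
Also, $\Vert u*\psi-u_1\Vert_\infty\le2/N$. Since $\psi$ is a probability density,
\[
\Vert u-h\Vert_\infty\ge|\nu_T(u*\psi-h*\psi)|\ge\kappa'/T-C/N
\]
For large $N$, this lower bound is trivial when $\Vert u-h\Vert_\infty>1$, so it holds for $e_N(f,u)$. As $T\sim\tau^{-1}\log\log N$, it exceeds $A/\log\log N$ once $N$ is large enough.

\subsubsection{Proof of Lemma~\ref{lem:spike}}

Nazarov's form of Tur\'an's lemma~\cite{nazarov} states the following. If $S(t)=\sum_{j=1}^Nc_je^{\ii a_jt}$, with real $a_j$ and complex $c_j$, and $J'$ is a subset of positive measure of an interval $J$, then
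\[
\sup_J|S|\le(C_0|J|/|J'|)^{N-1}\sup_{J'}|S|
\]
where $C_0$ is an absolute constant. Given an interval $I$, take for $J'$ the subset of $I$ where $|S|^2$ is at most twice its mean over $I$. This gives $|S(t)|^2\le C(N,I)(1+|t|)^{2N}\int_I|S|^2$ for every real $t$, uniformly in the $a_j$ and $c_j$.

Write $\mu=\sum c_j\delta_{x_j}$. By (F1), for real $\lambda$,
\[
F_\mu(\lambda)=\int_K\Big|\sum_{j=1}^Nc_j\,e^{\langle\rho,a(x_j,k)\rangle}\,e^{\ii\langle\lambda,a(x_j,k)\rangle}\Big|^2dk
\]
Choose a cube $Q\subset\fa$ on which $\hat\psi^2\varpi$ has a positive lower bound. For fixed $k$, apply the one-variable inequality in each coordinate of $\lambda$, and then integrate over $K$. Together with (\ref{eq:energy}), this yields
\[
F_\mu(\lambda)\le C(N,Q)\,(1+|\lambda|)^{2rN}\int_QF_\mu(\xi)\,d\xi\le C(N,\psi)\,(1+|\lambda|)^{2rN}\,\Vert\mu*\psi\Vert_2^2
\]

Put $\phi=f-f_0-wV\psi$. Since $\hat\psi$ decreases rapidly, the Cauchy--Schwarz inequality and the Plancherel theorem give
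\[
\int|\hat\phi|\,\hat\psi\,F_\mu\,d\sigma\le C'(N,\psi)\,\Vert\phi\Vert_2\,\Vert\mu*\psi\Vert_2^2
\]
Choose $\eta$ with $C'(N,\psi)\,\eta\le wV/2$. As $\hat f_0\hat\psi F_\mu\ge0$, it follows from (\ref{eq:energy}) that
\[
\Vert\mu*f\Vert_\infty\Vert\mu*\psi\Vert_1\ge\int\hat f\,\hat\psi\,F_\mu\,d\sigma\ge\frac{wV}{2}\Vert\mu*\psi\Vert_2^2\ge\frac{w}{2N}\Vert\mu*\psi\Vert_1^2
\]
The last inequality holds because $\mu*\psi$ is supported on a set of volume at most $NV$. This proves the lemma.

\section{Examples and applications}\label{sec:examples}

\subsection{Bounds on the constant}\label{subsec:constant}

The Euclidean extremal problem (\ref{eq:kappa}) is not solved in closed form here, but two classical constructions give explicit bounds. Let $r_\rho$ be the inradius of $C(\rho)$, and $j_{n/2-1}$ the first positive zero of the Bessel function $J_{n/2-1}$. Then,
\begin{equation}\label{eq:bounds}
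\frac{\pi}{2r_\rho}\le\kappa\le\frac{2j_{n/2-1}}{r_\rho}
\end{equation}

The upper bound uses Yudin's construction~\cite{yudin}. Let $\phi\ne0$ be real, smooth and radial on $\fp$, supported in the ball of radius $r_\rho/2$. The probability density $p$ proportional to $|\hat\phi|^2$ belongs to $\cB_1$, and
\[
\Vert U-U*p\Vert_\infty\le\Big(\int|Y|^2p(Y)\,dY\Big)^{1/2}=\frac{\Vert\nabla\phi\Vert_2}{\Vert\phi\Vert_2}
\]
The infimum of this quotient is the square root of the first Dirichlet eigenvalue of the ball, which gives $2j_{n/2-1}/r_\rho$.

The lower bound uses the sawtooth of Favard, Akhiezer and Krein~\cite{akhiezer}. Let $e\in\fa$ be a unit normal to a facet of $C(\rho)$ nearest to the origin, so that $|\langle\xi,e\rangle|\le r_\rho$ on $\Omega$. For $s>r_\rho$, take a periodic tent function $\sum_ja_je^{\ii j\theta}$ of height $1$, supported in $|\theta|<\pi(1-r_\rho/s)$ modulo $2\pi$. Then $a_j\ge0$ and $\sum a_j=1$. The measure $\sum(-1)^ja_j\delta_{j\pi e/s}$ has norm $1$ and annihilates $\cB_1$. A compactly supported $1$-Lipschitz function, bounded by $\pi/(2s)$, can take the values $(-1)^j\pi/(2s)$ on any finite set of these atoms. Hence $\kappa\ge\pi/(2s)$.

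\subsection{Hyperbolic space}

On the three-dimensional hyperbolic space of curvature $-1$, one has $r_\rho=1$ and $j_{1/2}=\pi$. So (\ref{eq:bounds}) reads $\pi/2\le\kappa\le2\pi$. Every non-zero integrable kernel therefore satisfies $e_N\le(\pi^2/2+o(1))/\log\log N$ on $\cL$.

Here, $\varphi_\lambda(x,y)=\sin(\lambda d)/(\lambda\sinh d)$ with $d=d(x,y)$, and $\varpi(\lambda)$ is proportional to $\lambda^2$. Integrating $\lambda^2\varphi_\lambda$ over $[0,1]$ gives the steep kernel
\[
\cK(x,y)=\frac{\sin d-d\cos d}{d^2\sinh d}\in\cP_2
\]
By Theorem~\ref{th:extremal}, $\sup_{u\in\cL}E_R(\cK,u)\sim\pi\kappa/(2\log\log R)$. Its Euclidean counterpart, with $d$ in place of $\sinh d$, has compact spectrum and is not $C_0$-universal at all.

\subsection{Maximum mean discrepancy}

For probability measures $\mu_1,\mu_2$ on $X$, the maximum mean discrepancy is $\varepsilon=\Vert\mu_1-\mu_2\Vert_\cK$. Let $D(\mu_1,\mu_2)$ be the supremum of $|\mu_1(u)-\mu_2(u)|$ over all translates $u$ of functions in $\cL$.

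\begin{proposition}
Let $\cK\in\cP_q$ be non-zero. As $\varepsilon\to0$, uniformly over all pairs of probability measures,
\[
D(\mu_1,\mu_2)\le\Big(\frac{\pi q}{2}\kappa+o(1)\Big)\frac1{\log\log(1/\varepsilon)}
\]
The constant is best possible for every non-zero steep kernel.
\end{proposition}

Indeed, invariance gives $D\le2\sup_\cL E_R+R\varepsilon$, and Theorem~\ref{th:rate} applies with $R=\varepsilon^{-1/2}$. For sharpness, the measure $2\nu_T$ from Proposition~\ref{prop:witness} has mass zero and norm at most $2$, so it is a difference of two probability measures. This pair has $D\ge2\kappa'/T$ and $\varepsilon\le2\exp(-e^{\tau T})$. Note that no assumption on the densities, moments or supports of $\mu_1,\mu_2$ is involved.

\subsection{Other exponents and other spaces}

The range $q\le2$ cannot be enlarged. The kernel $\varphi_0$ belongs to $L^q(X)$ for every $q>2$. Its translates are annihilated by any zonal test function $g$ with $\hat g(0)=0$, so it is not $C_0$-universal.

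On $\mathbb R^n$, even universal integrable kernels have no common rate for $E_R$. Let $u\ne0$ be Lipschitz with compact support, and let $\theta(R)>0$ tend to zero. By applying high-pass filters to $u$, one obtains measures $\nu_j$ of norm $1$, with spectrum in $|\xi|\ge j$ and with $a_j=\nu_j(u)>0$. Choose $R_j\ge j$ so that $j\theta(R_j)\le a_j/2$. Then choose an even, strictly positive Schwartz function $\hat f$, whose tails are so small that $R_j\Vert\nu_j\Vert_\cK\le a_j/2$ for all $j$. The resulting kernel is integrable and $C_0$-universal, but
\[
E_{R_j}(\cK,u)\ge a_j/2\ge j\,\theta(R_j)
\]
The same argument applies on a symmetric space of compact type, to any non-smooth Lipschitz function $u$. There, the filter removes the first $j$ Laplace eigenspaces, and universality follows from strict positivity of the spherical coefficients~\cite{said}.

\end{document}
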